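# The representation-learning game with a limited number of representation rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the representation-learning game of Uzan and Weinberger, a learner compresses features to $r$ dimensions, and an adversary then selects a prediction task from a known class. For the linear setting with squared loss, they found the minimax regret of a single rule and of an unrestricted mixture. They also showed that $\ell^*+1$ rules attain the latter, where $\ell^*>r$ is an effective dimension. We treat every budget of $m$ rules. We give an explicit function $L_m$ of the spectrum such that no mixture of $m$ rules has regret below $L_m$, while a uniform mixture of $2m$ rules has regret at most $L_m$. The constant $2$ is optimal. On every instance, this determines within a factor of two how many rules are needed for exact minimax optimality. For polynomially decaying spectra and large $r$, we determine this number within an additive two, and it is bounded independently of $r$. We also give an exact, less explicit, formula for every $m$, and replace $\ell^*+1$ by the sharp bound $\max\{r,\ell^*-r\}+1$.

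## 1 Introduction

Features are often compressed before the prediction task they will serve is known. Uzan and Weinberger [1] model this as a game between a player who picks an $r$-dimensional representation and a player who picks a task from a given class. The payoff is the *regret*, that is, the prediction loss caused by compression. Their main theorem solves this game in mixed strategies for the linear setting under the mean squared error (MSE) loss. It shows that randomization strictly helps, and it provides an optimal mixture of at most $\ell^*+1$ rules, where $\ell^*>r$.

Each rule in a mixture has a cost. Its matrix must be stored, and a separate predictor must be trained on its share of the labeled data. We therefore ask what regret can be achieved with $m$ rules, and how large $m$ must be before the restriction costs nothing. The rules in [1] select $r$ vectors from one fixed basis. We show that rules in oblique position can reach the same regret with a far smaller mixture.

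**Theoretical contribution.** Let $\mathsf{regret}_m$ be the minimax regret with $m$ rules. Our main result (Theorem 2) is
$$\mathsf{regret}_{2m}\le L_m\le\mathsf{regret}_m ,$$
where $L_m$ is explicit. It equals the pure minimax regret at $m=1$ and the mixed minimax regret for large $m$. The number of rules needed for exact optimality is then given, within a factor of two, by a majorization test. Theorem 3 gives the exact value of $\mathsf{regret}_m$ and shows that equal weights always suffice. Theorem 4 gives the sharp worst-case support size and treats power-law spectra. For example, if the eigenvalues decay as $i^{-2}$ and $r$ is large, then five rules are exactly optimal. The guarantee in [1] is about $3r/2$.

**Related work.** The problem reduces to averaging projections of equal rank. We rely on the solution of Horn's problem on eigenvalues of sums of matrices. Appendix A reviews its earlier use for fusion frames, as well as earlier bounds on the number of projections.

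## 2 Problem formulation

We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. The $i$th largest eigenvalue of a symmetric matrix $T$ is $\lambda_i(T)$. Projections are orthogonal. For a sequence $\alpha$ we put $\alpha(u,c]:=\sum_{u<p\le c}\alpha_p$. Empty sums are zero.

**Definition 1 (The linear MSE setting [1]).** The feature vector $\boldsymbol x\in\mathbb R^d$ has mean zero and covariance $\Sigma\succ0$. The response is $f^\top\boldsymbol x$ plus noise of conditional mean zero, where $f\in\mathcal F_S:=\{f:f^\top S^{-1}f\le1\}$ and $S\succ0$. A representation rule is a matrix $R\in\mathbb R^{d\times r}$, with $1\le r<d$. Predictors are linear, so
$$\mathsf{regret}(R,f)=\min_{a\in\mathbb R^r}\mathbb E\big[(f^\top\boldsymbol x-a^\top R^\top\boldsymbol x)^2\big].$$

The *minimax regret with $m$ rules* is
$$\mathsf{regret}_m:=\min_{R_1,\dots,R_m,\ \pi}\ \max_{f\in\mathcal F_S}\ \sum_{j=1}^m\pi_j\,\mathsf{regret}(R_j,f),\tag{1}$$
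where $\pi$ is a probability vector.

Let $K:=\Sigma^{1/2}S\Sigma^{1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_i$. Put $\mu_i:=1/\lambda_i$, and $\mu_i:=0$ for $i\le0$. By [1, Theorems 2 and 3], the pure and the unrestricted mixed values are
$$\mathsf{regret}_1=\lambda_{r+1},\qquad \rho^*:=\mathsf{regret}_{\mathsf{mix}}=\max_{r<\ell\le d}\frac{\ell-r}{\sum_{i\le\ell}\mu_i}.\tag{2}$$
The *optimal support size* is $m^*:=\min\{m:\mathsf{regret}_m=\rho^*\}$.

A *profile* is a non-increasing vector $t\in[0,1]^d$. Its *deficits* and *surpluses* are the non-increasing sequences
$$\alpha_p:=1-t_{r+1-p}\quad(p\in[r]),\qquad\beta_q:=t_{r+q}\quad(q\in[d-r]),\tag{3}$$
extended by zeros. They satisfy $\alpha_1+\beta_1\le1$.

For $\rho>0$ define the profile $t_i(\rho):=(1-\rho\mu_i)_+$, and let $t^*:=t(\rho^*)$. Since $\sum_it_i(\rho)=\max_{\ell\ge0}(\ell-\rho\sum_{i\le\ell}\mu_i)$, the value $\rho^*$ is the unique solution of $\sum_it_i(\rho)=r$. The number $\ell^*$ of positive entries of $t^*$ is the smallest maximizer in (2). We write $s:=\ell^*-r\ge1$.

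Every profile with entries in $(0,1)$ and sum $r$ is the $t^*$ of some instance: take $\lambda_i=1/(1-t_i)$.

## 3 The linear setting with $m$ representation rules

For $m\ge1$ put $n=m-1$ and define
$$L_m:=\max_{\substack{u\ge0\\ nu<c\le d-r}}\ \frac{c-nu}{\displaystyle\sum_{i=r-nc+1}^{r-u}\mu_i+\sum_{i=r+nu+1}^{r+c}\mu_i},\tag{4}$$
where $u$ and $c$ are integers. With $\alpha,\beta$ computed from $t^*$, define
$$k^*:=1+\min\Big\{n\in\mathbb N:\ \alpha(0,k]\le\beta(0,nk]\ \text{ and }\ \beta(0,k]\le\alpha(0,nk]\ \text{ for all }k\ge1\Big\}.\tag{5}$$

**Theorem 2.** *In the linear MSE setting (Definition 1), for every $m\ge1$,*
$$\mathsf{regret}_{2m}\le L_m\le\mathsf{regret}_m.\tag{6}$$
*Moreover:*

- *$L_m=\mathsf{regret}_m$ for $m\in\{1,2\}$, and $L_m=\rho^*$ if and only if $m\ge k^*$.*
- *$k^*\le m^*\le2k^*$.*
- *For every $k\ge3$ there is an instance with $k^*=k$ and $m^*\ge2k-1$. Hence no smaller constant can replace $2$, here or in (6).*

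The proof is in Appendices C.2–C.4, and its outline is as follows. Regret $\rho$ is achievable exactly when the spectrum of an average of $m$ projections dominates $t(\rho)$. The lower bound comes from a small subspace that has a large intersection with the kernel of every projection.

For the upper bound we must verify all of Horn's inequalities for $2m$ summands. A dimension count places one quadratic constraint on each window of indices around $r$. We then match the levels of the surpluses to those of the deficits along a curve provided by (4). The quadratic constraint makes a potential function non-increasing along this curve, which gives the inequality.

We turn to the exact value. For $I=\{i_1<\dots<i_h\}\subset[d]$ let $\nu(I):=(i_h-h,\dots,i_1-1)$. Call $(I_1,\dots,I_m;I)$ a *Horn tuple* if these subsets of $[d]$ have a common size $h\in[d]$ and there are Hermitian $h\times h$ matrices with spectra $\nu(I_1),\dots,\nu(I_m)$ whose sum has spectrum $\nu(I)$. The *level* of the tuple is
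$$b:=\frac1m\sum_{j=1}^m|I_j\cap[r]|.$$

**Theorem 3.** *In the linear MSE setting, the minimum in (1) is attained with $\pi_j=1/m$ for all $j$, and*
$$\mathsf{regret}_m=\max_{\text{Horn tuples}}\ \frac{|I|-b}{\sum_{i\in I}\mu_i}.\tag{7}$$

This follows quickly from the solution of Horn's problem (Appendix C.1). The maximum runs over a large, recursively described family. Theorem 2 replaces it by $O(d^2)$ explicit terms, at the price of doubling the budget. The next theorem gives further bounds on $m^*$.

**Theorem 4.** *In the linear MSE setting:*

*(a) $m^*\le\max\{r,\ell^*-r\}+1$. For all $\ell^*>r\ge1$, some instance attains equality.*

*(b) Fix $\gamma>0$, and let $\lambda_i=i^{-\gamma}$ and $d\ge(1+1/\gamma)(r+1)$. For all $r\ge r_0(\gamma)$,*
$$\big\lceil\max\{\gamma,1/\gamma\}\big\rceil+1\ \le\ m^*\ \le\ \lfloor\gamma+1/\gamma\rfloor+3 .$$

The proof (Appendix C.5) writes $t^*$ as a convex combination of profiles that each take at most one fractional value. The bounds in (b) differ by at most two when $\gamma\ne1$, and Example 5 settles $\gamma=1$. Several comments follow.

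1. *The need for oblique rules.* Suppose that each rule uses $r$ of the vectors $\Sigma^{-1/2}v_i$, as in the proof in [1]. Optimality then forces $t^*$ to be a convex combination of $m$ zero-one vectors. Such combinations lie in finitely many affine spaces of dimension at most $m-1$, whereas $t^*$ ranges over a set of dimension $\ell^*-1$. So a generic $t^*$ requires at least $\ell^*$ rules of this kind.

2. *Other classes of tasks.* Lemma 10 and Proposition 13 hold for every profile. Let $0\preceq T\preceq I_d$ have trace $r$ and not be a projection, and compute $k$ from its spectrum as in (5). Then $T$ is an average of $2k$ rank-$r$ projections, and it is not a convex combination of fewer than $k$. The expected regret on each linear task depends on a mixture only through its mean projection $T$. This bound therefore applies to any class of linear tasks.

3. *Nonlinear tasks.* Let $\boldsymbol x$ be Gaussian. Allow all measurable predictors, and all $C^1$ responses with $\mathbb E[\nabla f^\top S^{-1}\nabla f]\le1$. This is the class proposed in [1, Section 5], with constant $S$. Let $P$ project onto the column space of $\Sigma^{1/2}R$. The conditional Gaussian Poincaré inequality, used as in [15], gives
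$$\mathsf{regret}(R,f)=\mathbb E\operatorname{Var}(f(\boldsymbol x)\mid R^\top\boldsymbol x)\le\mathbb E\|(I_d-P)\Sigma^{1/2}\nabla f\|^2 .$$
By (8) below, a mixture with regret at most $\rho$ on $\mathcal F_S$ has regret at most $\rho$ on this larger class. Linear tasks still have linear optimal predictors. Hence Theorems 2–4 hold unchanged.

4. *Computing the rules.* For $m=2$ we give optimal rules explicitly. In general our upper bounds are existence results. Finding the rules means constructing matrices with prescribed spectra and sum, a problem for which Franks [14] gives an approximation algorithm.

**Example 5.** Let $\lambda_i=1/i$ and $d\ge2r$. Then $\rho^*=1/(2r+1)$, $\ell^*=2r$, and $\alpha_k=\beta_k=(r+1-k)/(2r+1)$ for $k\in[r]$. A fair coin flip between the two rules
$$R_\pm=\Sigma^{-1/2}\Big[\sqrt{1-\beta_k}\,v_{r+1-k}\pm\sqrt{\beta_k}\,v_{r+k}\Big]_{k\in[r]}$$
is exactly minimax (Appendix C.4). Thus $m^*=2$, while the bound of [1] is $2r+1$.

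**Example 6.** Let $\lambda_i=i^{-2}$, $d\ge\frac32(r+1)$, and $r$ be large. Then $\ell^*=\frac32r+O(1)$, and Theorem 4(b) gives $3\le m^*\le5$. Three random bits suffice for exact optimality.

## 4 Conclusion

Up to a factor of two, the number of rules needed in the linear game is determined by how the deficits and surpluses of $t^*$ compare. It can stay bounded while the effective dimension grows. Three questions remain: (1) Can $m^*=2k^*$ occur? (2) Does some explicit test determine $m^*$ within an additive constant for all spectra? (3) Is there a direct construction of $2k^*$ optimal rules?

## Appendix A. Additional related work

**Randomized approximation.** A value of the form $\rho^*$ appears in Novak's work on randomized linear methods in Hilbert spaces [2]. Warmuth and Kuzmin [3] decompose a fractional projection greedily into commuting projections. Their method already gives $m^*\le\ell^*$.

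**Sums of projections.** Choi and Wu [4] studied the worst-case number of terms in convex combinations of projections, including projections of equal rank. The case in which the average is a multiple of the identity is that of tight fusion frames, and was solved in [5, 6, 7]. Our Lemma 14 belongs to that theory and is included for completeness. Theorem 4(a) is a short consequence of it and of convexity.

For other spectra, spectral tetris gives sufficient conditions [8]. Horn's inequalities were applied to fusion frames in [9, 7], and Theorem 3 follows that approach. We do not know of an earlier explicit criterion that determines the number of projections within a constant factor for every spectrum.

## Appendix B. Useful mathematical results

We use the Weyl and Ky Fan inequalities and Cauchy interlacing in their standard forms. The one deep input is the following.

**Theorem 7 (Klyachko [10], Knutson–Tao [11], Fulton [12]).** *Let $a^{(1)},\dots,a^{(m)},c\in\mathbb R^d$ be non-increasing. There are real symmetric matrices $A_1,\dots,A_m,C$ with these spectra and $C\preceq\sum_jA_j$ if and only if, for every Horn tuple,*
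$$\sum_{i\in I}c_i\le\sum_{j=1}^m\sum_{i\in I_j}a^{(j)}_i .$$

The version with $\preceq$ is from [12]. Horn tuples are often defined by a nonzero Littlewood–Richardson coefficient, which is equivalent (see [7, Theorem 4.2]). Real symmetric and Hermitian matrices give the same spectra of sums [13].

**Lemma 8.** *For integers $e,z\ge0$, the function $\varphi(H):=\sum_{k>e}(\lambda_k(H)-z)_+$ satisfies $\varphi(\sum_jH_j)\ge\sum_j\varphi(H_j)$ for positive semidefinite $H_j$.*

*Proof.* For $e=0$ this is Rotfel'd's inequality. To see it, put $X=[H_1^{1/2},\dots,H_m^{1/2}]$. Then $\varphi(XX^*)=\varphi(X^*X)$, and $X^*X$ has diagonal blocks $H_j$. Deleting the off-diagonal blocks cannot increase the trace of a convex function.

For general $e$, compress all matrices to the orthogonal complement of the top $e$ eigenvectors of $\sum_jH_j$. Apply the case $e=0$, and note that the compressions satisfy $\lambda_k(\tilde H_j)\ge\lambda_{k+e}(H_j)$. ∎

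## Appendix C. The linear MSE setting: proofs

### C.1 Feasible profiles and the exact regret

Call a non-increasing $c\in\mathbb R^d$ *$m$-feasible* if some convex combination $T$ of $m$ rank-$r$ projections has $\lambda_i(T)\ge c_i$ for all $i$. Zero weights are allowed, so feasibility persists as $m$ grows.

**Lemma 9.** *(a) Some mixture of $m$ rules has worst-case regret at most $\rho$ if and only if $(1-\rho\mu_i)_{i\in[d]}$ is $m$-feasible, with the same weights. This holds if and only if $t(\rho)$ is $m$-feasible.*

*(b) A non-increasing vector $c$ is $m$-feasible if and only if $\sum_{i\in I}c_i\le b$ for every Horn tuple. In that case equal weights can be used. In particular, the $m$-feasible profiles form a convex set.*

*Proof.* (a) We may assume that each $R_j$ has rank $r$. Let $P_j$ project onto the column space of $\Sigma^{1/2}R_j$. Every rank-$r$ projection arises in this way.

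With $\tilde f=\Sigma^{1/2}f$ we have $\mathsf{regret}(R_j,f)=\tilde f^\top(I_d-P_j)\tilde f$ and $f^\top S^{-1}f=\tilde f^\top K^{-1}\tilde f$. So the worst-case regret is at most $\rho$ exactly when
$$T:=\sum_j\pi_jP_j\succeq I_d-\rho K^{-1}.\tag{8}$$
This implies $\lambda_i(T)\ge1-\rho\mu_i$ for all $i$. Conversely, given these inequalities, rotate all the $P_j$ together so that the $i$th eigenvector of $T$ is $v_i$. Then (8) holds. Taking positive parts changes nothing, since $T\succeq0$.

(b) By Theorem 7, the weights $\pi$ can be used exactly when $\sum_{i\in I}c_i\le\sum_j\pi_j|I_j\cap[r]|$ for all Horn tuples. Permuting $I_1,\dots,I_m$ preserves Horn tuples. Averaging over these permutations gives $\sum_{i\in I}c_i\le b$, which is the condition for equal weights. ∎

*Proof of Theorem 3.* By Lemma 9, regret $\rho$ is achievable if and only if $|I|-\rho\sum_{i\in I}\mu_i\le b$ for all Horn tuples. It is then achievable with equal weights. ∎

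### C.2 A necessary condition

**Lemma 10.** *If a profile is $(n+1)$-feasible, where $n\ge0$, then for all integers $u\ge0$ and $w\ge1$,*
$$\beta(nu,nu+w]\le\alpha(u,u+nw].\tag{9}$$
*Consequently,*
$$\beta(nu,c]\le\alpha(u,nc]\qquad\text{for all integers }u\ge0,\ c>nu.\tag{$H_n$}$$

*Proof.* Raising the profile raises $\beta$ and lowers $\alpha$. So we may assume that it is the spectrum of $T=\sum_{j\le n+1}\pi_jP_j$. The case $u>r$ follows from the case $u=r$. If $nu\ge d-r$, the left side of (9) vanishes. Otherwise we may decrease $w$ until $r+nu+w\le d$ without changing the left side.

Let $E\subset E'$ be spanned by the top $r-u$ and the top $r+nu+w$ eigenvectors of $T$, respectively. First suppose that $\ker P_j\cap E=\{0\}$ for all $j$.

The space $E'/E$ has dimension $(n+1)u+w$. The image of $\ker P_j\cap E'$ in it has dimension at least $nu+w$, hence codimension at most $u$. The $n+1$ images therefore contain a common $w$-dimensional subspace $Y$. Lift $Y$ to a $w$-dimensional subspace $Y_j\subset\ker P_j\cap E'$, and let $Z=\sum_jY_j$. Then $\dim Z\le(n+1)w$, and the image of $Z$ in $E'/E$ is $Y$. So $Z\cap E$ has codimension $w$ in $Z$, and dimension at most $nw$.

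Let $\Pi$ project onto $Z$. We claim that
$$w\le\operatorname{Tr}[\Pi(I_d-T)]\le\alpha(u,u+nw]+\big(w-\beta(nu,nu+w]\big).$$
The first inequality holds because $Y_j\subset Z\cap\ker P_j$. The second is Ky Fan's inequality, applied to $Z\cap E$ inside $E$, and to its orthogonal complement in $Z$ inside $E'$. This proves (9).

In general, keep $T,E,E'$ fixed and rotate each $P_j$ slightly so that $\ker P_j\cap E=\{0\}$. Construct $Z$ from the rotated projections. The first inequality then holds up to an arbitrarily small error, and the second is unchanged. So (9) still follows.

Finally, take $w=c-nu$. For $n\ge1$ we have $u+nw\le nc$, which gives $(H_n)$. For $n=0$ both sums of deficits are empty. ∎

### C.3 A sufficient condition

For a profile, put
$$p(\tau):=\#\{k:\alpha_k>\tau\},\qquad q(\sigma):=\#\{k:\beta_k>\sigma\}\qquad(\tau,\sigma\ge0).$$
Fix a Horn tuple $(I_1,\dots,I_m;I)$ of level $b$, and let $g(k):=|I\cap[k]|$. For $0\le p\le r$ and $0\le q\le d-r$ define
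$$U(p):=(g(r-p)+p-b)_+,\qquad \bar U(p):=p-U(p),$$
$$W(q):=(g(r+q)-b)_+,\qquad \bar W(q):=q-W(q).$$
The next lemma is a dimension count of the kind familiar from Schubert calculus.

**Lemma 11.** *The functions $U,\bar U,W,\bar W$ are nonnegative and non-decreasing. For all $p,q$,*
$$\big(\bar U(p)+W(q)\big)\big(\bar W(q)+U(p)\big)\ge m\,U(p)W(q).\tag{10}$$
*Furthermore, every profile satisfies*
$$\sum_{i\in I}t_i-b\le\int_0^{\beta_1}W(q(\sigma))\,d\sigma-\int_0^{\alpha_1}\bar U(p(\tau))\,d\tau.\tag{11}$$

*Proof.* Take Hermitian $H_j$ with spectra $\nu(I_j)$ such that $H=\sum_jH_j$ has spectrum $\nu(I)$. The entry of $\nu(I)$ belonging to an element of $I$ counts the non-members of $I$ below that element. We apply Lemma 8 with
$$e=|I|-g(r+q),\qquad z=r-p-g(r-p).$$

Let $N=g(r+q)-g(r-p)$ be the number of elements of $I$ in the window $(r-p,r+q]$. The $e$ elements above the window give the $e$ largest entries of $\nu(I)$. Elements below the window give entries at most $z$. Elements inside it give entries at most $z+p+q-N$. Hence $\varphi(H)\le N(p+q-N)$.

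Let $b_j=|I_j\cap[r]|$. The $|I|-b_j$ elements of $I_j$ above $r$ give entries at least $r-b_j$. Therefore
$$\varphi(H_j)\ge(g(r+q)-b_j)_+\,(g(r-p)+p-b_j)_+ .$$
The right side is convex in $b_j$, being a product of two nonnegative, non-increasing convex functions. Lemma 8 and Jensen's inequality now give
$$N(p+q-N)\ge m\,U(p)W(q).$$

At $p=q=0$ this says $g(r)\le b$, so $U(0)=W(0)=0$. The increments of $U$ and $W$ lie in $[0,1]$, which proves the first assertion. If $U(p)W(q)=0$, then (10) is trivial. Otherwise $N=\bar U(p)+W(q)$ and $p+q-N=\bar W(q)+U(p)$, and (10) follows.

Finally, $\sum_{i\in I}t_i=\int_0^1g(\#\{i:t_i>x\})\,dx$. Splitting this integral at $\beta_1$ and $1-\alpha_1$ gives
$$\sum_{i\in I}t_i-b=\int_0^{\beta_1}\!\big(g(r+q(\sigma))-b\big)d\sigma+(1-\alpha_1-\beta_1)(g(r)-b)+\int_0^{\alpha_1}\!\big(g(r-p(\tau))-b\big)d\tau .$$
Now use $g(r+q)-b\le W(q)$, $g(r)\le b$ and $g(r-p)-b\le-\bar U(p)$. ∎

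We next construct the curve along which the two integrals in (11) are compared.

**Lemma 12.** *Suppose that a profile satisfies $(H_n)$ with $n\ge1$, and that $\beta_1>0$. There is a continuous, increasing, piecewise linear map $\tau:[0,\beta_1)\to[0,\alpha_1)$ such that*
$$\sigma/n\le\tau(\sigma)\le n\sigma,\qquad p(\tau(\sigma))\,\tau'(\sigma)\ge q(\sigma),$$
*where the last inequality holds outside a finite set.*

*Proof.* Let $A(\tau)=\int_0^\tau p$ and $B(\sigma)=\int_0^\sigma q$. We first show that
$$B(\sigma_1)-B(\sigma_0)\le A(n\sigma_1)-A(\sigma_0/n)\qquad(0\le\sigma_0\le\sigma_1).\tag{12}$$
Put $c=q(\sigma_0)$ and $u=p(n\sigma_1)$. The left side is at most $c(\sigma_1-\sigma_0)$, and the right side is at least $nu(\sigma_1-\sigma_0)$. This settles the case $c\le nu$. If $c>nu$, then
$$B(\sigma_1)-B(\sigma_0)=\sum_k(\beta_k-\sigma_0)_+-\sum_k(\beta_k-\sigma_1)_+\le\sum_{k\le c}(\beta_k-\sigma_0)-\sum_{k\le nu}(\beta_k-\sigma_1),$$
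and in the same way
$$A(n\sigma_1)-A(\sigma_0/n)\ge\sum_{k\le nc}(\alpha_k-\sigma_0/n)-\sum_{k\le u}(\alpha_k-n\sigma_1).$$
The two bounds equal $\beta(nu,c]-c\sigma_0+nu\sigma_1$ and $\alpha(u,nc]-c\sigma_0+nu\sigma_1$, respectively. So $(H_n)$ gives (12).

Now set
$$M(\sigma):=B(\sigma)+\max_{0\le\sigma_0\le\sigma}\big[A(\sigma_0/n)-B(\sigma_0)\big].$$
This function is continuous and piecewise linear. On $(0,\beta_1)$ it satisfies $M'\ge q\ge1$ outside a finite set. The choice $\sigma_0=\sigma$ and (12) give
$$A(\sigma/n)\le M(\sigma)\le A(n\sigma).$$
The function $A$ is strictly increasing on $[0,\alpha_1]$ and constant afterwards. For $\sigma<\beta_1$ we have $M(\sigma)<M(\beta_1)\le A(\alpha_1)$. Hence $A(\tau(\sigma))=M(\sigma)$ defines $\tau(\sigma)\in[0,\alpha_1)$, and this map has the stated properties. ∎

**Proposition 13.** *A profile that satisfies $(H_n)$ with $n\ge1$ is $(2n+2)$-feasible.*

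*Proof.* Fix a Horn tuple with $m=2n+2$. By Lemma 9(b), it suffices to show that the right side of (11) is nonpositive. This is clear if $\beta_1=0$. Otherwise take $\tau=\tau(\sigma)$ from Lemma 12.

For $\sigma<\beta_1$, write $p=p(\tau)\ge1$ and $q=q(\sigma)\ge1$, and evaluate $U,\bar U,W,\bar W$ at these arguments. Put
$$\eta:=\frac{U\bar U}{U+\bar U},\qquad\omega:=\frac{W\bar W}{W+\bar W},\qquad\Psi(\sigma):=\frac{(n\sigma-\tau)\,\omega+(n\tau-\sigma)\,\eta}{n+1}.$$
By the monotonicity in Lemma 11, $\eta$ and $\omega$ are non-increasing step functions of $\sigma$. Their coefficients in $\Psi$ are continuous and nonnegative. So $\Psi\ge0$, $\Psi(0)=0$, and every jump of $\Psi$ is downward.

Consider
$$\Phi(\sigma):=\int_0^\sigma W(q(\xi))\,d\xi-\int_0^{\tau(\sigma)}\bar U(p(\xi))\,d\xi+\Psi(\sigma).$$
Outside a finite set,
$$(n+1)\Phi'=\big[(n+1)W+n\omega-\eta\big]-\tau'\big[(n+1)\bar U-n\eta+\omega\big].$$
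The second bracket is nonnegative, because $\eta\le\bar U$. We may therefore replace $\tau'$ by its lower bound $q/p$. With $x=U/p$, $y=W/q$, $\bar x=1-x$ and $\bar y=1-y$, this gives
$$\frac{n+1}{q}\,\Phi'\le(n+1)(y-\bar x)+n(x\bar x+y\bar y)-\Big(\frac pq\,x\bar x+\frac qp\,y\bar y\Big).$$
Expanding (10) and dividing by $pq$ gives
$$\frac pq\,x\bar x+\frac qp\,y\bar y\ge(2n+1)xy-\bar x\bar y .$$
Since $y-\bar x=xy-\bar x\bar y$, we conclude that
$$\frac{n+1}{q}\,\Phi'\le-n\,(xy+\bar x\bar y-x\bar x-y\bar y)=-n\,(x+y-1)^2\le0 .$$

Thus $\Phi\le\Phi(0)=0$ on $[0,\beta_1)$. As $\Psi\ge0$ and $\bar U\ge0$, it follows that
$$\int_0^\sigma W(q(\xi))\,d\xi\le\int_0^{\alpha_1}\bar U(p(\xi))\,d\xi .$$
Letting $\sigma\uparrow\beta_1$ completes the proof. ∎

### C.4 Proof of Theorem 2

*The two-sided bound.* Every denominator in (4) is at least $(c-nu)\mu_{r+1}$, so $0<L_m\le\lambda_{r+1}$. Also $0<\mathsf{regret}_m\le\lambda_{r+1}$. For $0<\rho\le\lambda_{r+1}$, the profile $t(\rho)$ has $\alpha_p=\rho\mu_{r+1-p}$ for all $p\ge1$. So $\rho\ge L_{n+1}$ says that
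$$\sum_{nu<q\le c}(1-\rho\mu_{r+q})\le\alpha(u,nc]\qquad\text{whenever }nu<c\le d-r .$$
These inequalities follow from $(H_n)$. They also imply it, since $(H_n)$ need only be checked when $\beta_c>0$. Therefore
$$\rho\ge L_{n+1}\iff t(\rho)\text{ satisfies }(H_n).\tag{13}$$

Take $\rho=\mathsf{regret}_m$. Lemmas 9 and 10 and (13) give $L_m\le\mathsf{regret}_m$. For $m\ge2$, take $\rho=L_m$. Then (13), Proposition 13 and Lemma 9 give $\mathsf{regret}_{2m}\le L_m$. For $m=1$, formula (4) gives $L_1=\lambda_{r+1}=\mathsf{regret}_1\ge\mathsf{regret}_2$.

*Two rules.* For $t(L_2)$, condition $(H_1)$ gives $\beta_k\le\alpha_k$ for all $k$. In particular $\beta_k=0$ for $k>r$. Let $P_\pm$ project onto the span of the orthonormal vectors
$$\sqrt{1-\beta_k}\,v_{r+1-k}\pm\sqrt{\beta_k}\,v_{r+k},\qquad k\in[r],$$
where the second term is omitted if $r+k>d$. The average of $P_+$ and $P_-$ has eigenvalue $1-\beta_k\ge1-\alpha_k$ on $v_{r+1-k}$, and eigenvalue $\beta_k$ on $v_{r+k}$. So (8) holds with $\rho=L_2$, and $\mathsf{regret}_2=L_2$.

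*The support size.* For a profile with sum $r$, the deficits and surpluses have the same total. For such a profile and $n\ge1$, $(H_n)$ is equivalent to the condition in (5). Indeed, taking $u=0$ in $(H_n)$ gives one family of inequalities in (5), and taking $c$ large gives the other. Conversely, subtracting $\beta(0,nu]\ge\alpha(0,u]$ from $\beta(0,c]\le\alpha(0,nc]$ gives $(H_n)$. For $t^*$, both conditions fail at $n=0$.

By (6), $L_m\ge\rho^*$. So (13) shows that $L_m=\rho^*$ exactly when $m\ge k^*$. Applying (6) again gives $k^*\le m^*\le2k^*$.

*Sharpness.* Let $\kappa=k-1\ge2$, $r=2\kappa^2$, $d=r+2\kappa$ and $\theta=1/(\kappa+1)$. Choose the instance whose $t^*$ has
$$\alpha_1=\kappa\theta,\qquad\alpha_2=\dots=\alpha_r=\frac{\kappa\theta}{2\kappa^2-1},\qquad\beta_1=\dots=\beta_{2\kappa}=\theta .$$
Both totals are $2\kappa\theta$. We have $\alpha(0,j]\le\min\{j,2\}\kappa\theta=\beta(0,\kappa j]$, with equality at $j=1$. Since $\alpha$ is non-increasing, we also have $\alpha(0,\kappa j]\ge\min\{j,2\kappa\}\theta=\beta(0,j]$. Thus $k^*=\kappa+1$.

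For $n=2\kappa-1$ and $u=w=1$, inequality (9) would read
$$\theta\le\frac{2\kappa^2-\kappa}{2\kappa^2-1}\,\theta ,$$
which is false. So $t^*$ is not $2\kappa$-feasible, and $m^*\ge2\kappa+1=2k-1$. ∎

### C.5 Proof of Theorem 4

For $p\in[r]$ and $q\in[d-r]$, let $t^{p,q}$ be the profile consisting of $r-p$ ones, then $p+q$ entries equal to $p/(p+q)$, and then zeros.

**Lemma 14.** *The profile $t^{p,q}$ is $m$-feasible if $m\ge(p+q)^2/(pq)$. It is also $m$-feasible if $m\ge\max\{p,q\}+1$.*

*Proof.* For this profile the right side of (11) equals $\frac{pq}{p+q}(x+y-1)$, where $x=U(p)/p$ and $y=W(q)/q$. If it is positive, then $\bar U(p)<py$ and $\bar W(q)<qx$. In that case (10) gives $mpq\,xy<(p+q)^2xy$. With Lemma 9(b), this proves the first claim.

For the second claim, it suffices either to apply the first, or to find at most $m$ rank-$p$ projections in $\mathbb R^{p+q}$ whose sum is scalar. Orthogonal complementation exchanges $p$ and $q$, so assume $p\le q$. There are four cases.

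- If $p=1$, use the $q+1$ coordinate axes.
- If $p=q$, use two complementary projections.
- If $p\ge2$ and $q\ge4$, then $(p+q)^2/(pq)\le q/2+2+2/q\le q+1$.
- If $(p,q)=(2,3)$, use a Naimark complement as in [6]. Take orthonormal bases of the four planes in $\mathbb R^3$ orthogonal to the vertices of a regular tetrahedron. Their Gram matrix $\Gamma$ is $8/3$ times a rank-$3$ projection, with diagonal blocks $I_2$. Then $(8I_8-3\Gamma)/5$ is $8/5$ times a rank-$5$ projection, again with diagonal blocks $I_2$. It is the Gram matrix of orthonormal bases of four planes in $\mathbb R^5$ whose projections have scalar sum. ∎

*A decomposition of $t^*$.* With $\alpha,\beta$ computed from $t^*$, let
$$F(p):=\sum_{k\le p}k(\alpha_k-\alpha_{k+1}),\qquad G(q):=\sum_{k\le q}k(\beta_k-\beta_{k+1}).$$
Summation by parts gives $F(r)=G(s)$. For $p\in[r]$ and $q\in[s]$, let $z_{pq}$ be the length of $[F(p-1),F(p)]\cap[G(q-1),G(q)]$. Then
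$$\alpha=\sum_{p,q}\frac{z_{pq}}p\,\mathbf 1_{[p]},\qquad\beta=\sum_{p,q}\frac{z_{pq}}q\,\mathbf 1_{[q]} .$$
Give $t^{p,q}$ the weight $z_{pq}(1/p+1/q)$. These weights sum to $\alpha_1+\beta_1\le1$. Give the remaining weight to the $1$-feasible profile $\mathbf 1_{[r]}$. The resulting convex combination is $t^*$. By Lemma 9,
$$m^*\le m\quad\text{if }t^{p,q}\text{ is }m\text{-feasible whenever }z_{pq}>0.\tag{14}$$

*Part (a).* The upper bound follows from (14) and Lemma 14. For sharpness when $s\ge r$, take $d=r+s$ and $\beta_1=\dots=\beta_s=\theta$ with $\theta$ small. Take $r$ positive non-increasing deficits with total $s\theta$ and $\alpha_1>(s-1)\theta$. Then (5) gives $m^*\ge k^*\ge s+1$. When $r\ge s$, exchange the roles of the two sequences.

*Part (b), lower bound.* Write $\ell=\ell^*$. We have $s=\rho^*\sum_{i\le\ell}i^\gamma$ and $\rho^*\ell^\gamma<1$, so $s<\ell/(\gamma+1)+1$. It follows that $\ell<(1+1/\gamma)(r+1)\le d$. Hence $\rho^*(\ell+1)^\gamma\ge1$, which gives $s\ge(\ell+1)/(\gamma+1)-1$. Thus the positive entries of $t^*$ do not depend on $d$, and $r/s\to\gamma$ as $r\to\infty$.

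Taking $k=r$ and $k=s$ in (5) forces $nr\ge s$ and $ns\ge r$. So $m^*\ge1+\lceil\max\{r/s,s/r\}\rceil$, which gives the lower bound for large $r$.

*Part (b), upper bound.* The integer $\lfloor\gamma+1/\gamma\rfloor+3$ exceeds $C:=\max\{9/2,\ \gamma+2+1/\gamma\}$. By (14) and Lemma 14, it suffices to show that $\limsup(p+q)^2/(pq)\le C$ along any sequence with $r\to\infty$ and $z_{pq}>0$. Such pairs satisfy
$$F(p-1)<G(q),\qquad G(q-1)<F(p).\tag{15}$$
Passing to a subsequence, either one of $p,q$ is constant or both tend to infinity.

Let $\Delta_i=\rho^*((i+1)^\gamma-i^\gamma)$. Then $\alpha_k-\alpha_{k+1}=\Delta_{r-k}$ for $k\le r$. Also $\beta_k-\beta_{k+1}=\Delta_{r+k}$ for $k<s$, and $\beta_s\le\Delta_{r+s}$.

For each fixed $k$, both $F(k)/\Delta_r$ and $G(k)/\Delta_r$ tend to $k(k+1)/2$. So if $p$ or $q$ is constant, (15) eventually forces $|p-q|\le1$. Then $(p+q)^2/(pq)\le9/2$.

Now let $p,q\to\infty$. The quantities $\hat F(k)=\frac{2F(k)}{k(k+1)}$ and $\hat G(k)=\frac{2G(k)}{k(k+1)}$ are weighted averages of the first $k$ differences of $\alpha$ and $\beta$.

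- If $\gamma\ge1$, then $\Delta_i$ is non-decreasing. So $\hat F\le\Delta_r$ is non-increasing on $[r]$, and $\hat G\ge\Delta_r$ is non-decreasing on $[s-1]$. From (15),
$$q(q-1)\le p(p+1),\qquad\frac{p(p-1)}{r(r+1)}\le\frac{F(p-1)}{F(r)}<\frac{G(q)}{G(s)}\le\frac{q(q+1)}{s(s-1)} .$$
All limit points of $p/q$ therefore lie in $[1,\gamma]$.

- If $\gamma\le1$, then $\hat F\ge\Delta_r$ is non-decreasing on $[r]$, and $\hat G\le\Delta_r$ is non-increasing on $[s]$. From (15),
$$p(p-1)\le q(q+1),\qquad\frac{q(q-1)}{s(s+1)}\le\frac{G(q-1)}{G(s)}<\frac{F(p)}{F(r)}\le\frac{p(p+1)}{r(r+1)} .$$
All limit points of $p/q$ therefore lie in $[\gamma,1]$.

In both cases $\limsup\,(p/q+2+q/p)\le\gamma+2+1/\gamma$. ∎
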